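# Efficiency versus Concentration in Adaptive Experiments: The Exact Frontier for Bounded Outcomes and Discrete Covariates

Claude

*Autonomous unpublished manuscript*

A Preprint

## Abstract

An adaptive experiment can estimate the *average treatment effect* (ATE) with a smaller asymptotic variance than a *randomized control trial* (RCT), but it may make large errors exponentially more often. We determine the exact trade-off for two treatments, outcomes in $[0,1]$, and covariates with finitely many values. Call an experiment *$\rho$-safe* if its tail exponents, at every distribution and threshold, are at least $\rho$ times those of the stratified RCT. For each $\rho\in(0,1]$, we bound the local asymptotic mean squared error of all $\rho$-safe experiments from below. We then construct one experiment that attains the bound at every distribution with positive conditional variances. In the worst case, the bound exceeds the usual efficiency bound by a factor of exactly $2/(2-\rho)$. For binary outcomes and $\rho=1$, we characterize when the bound is below the variance of the RCT. For that case, we also give a $1$-safe design with $J\ge3$ batches whose small-error exponent is optimal within a factor $1+2/J$.

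## 1 Introduction

Adaptive experimental design uses past outcomes to decide how later subjects are treated. Kato et al. (2020) learn the assignment probability that minimizes the semiparametric efficiency bound for the ATE. They give two kinds of guarantees for their estimator. Its asymptotic variance attains the minimized bound (their Theorem 1), and it satisfies a concentration inequality (their Theorem 4).

The first guarantee cannot be improved (Armstrong, 2022). We ask how far the second can be improved while the first is kept. An experimenter who replaces an RCT by an adaptive design would like smaller typical errors without a higher risk of large ones. These aims conflict. If a treatment happens to look stable, an efficient design samples it rarely, and the misleading data become harder to correct.

This paper solves the resulting constrained problem for bounded outcomes and discrete covariates. Our contributions are as follows.

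(i) We derive the efficiency bound $V_\rho$ for experiments that keep a fraction $\rho$ of the RCT's tail exponents. It requires neither an unbiased estimator nor a convergent policy. One experiment attains it at all instances with positive conditional variances.

(ii) We show that the worst-case ratio of $V_\rho$ to the unconstrained bound is $2/(2-\rho)$. Hence an experiment that is efficient everywhere keeps no positive fraction of the RCT's exponents uniformly.

(iii) For binary outcomes, we characterize when the variance can be reduced with no loss in any exponent. We also give a batched design that realizes almost all of this gain in the tails themselves, with a finite-sample guarantee.

**Organization of this Paper:** Section 2 gives the setting. Section 3 presents the lower bound, and Section 4 the matching algorithm. Section 5 describes the frontier, and Section 6 gives the batched design. Proofs are in the appendices.

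## 2 Problem Setting

### 2.1 Data Generating Process

Let $\mathcal X=\{1,\dots,K\}$, and let $\mathcal Y\subset[0,1]$ be a closed set containing $0$ and $1$. An *instance* $\nu$ consists of a positive probability vector $p$ on $\mathcal X$ and arbitrary laws $\nu_{ax}$ on $\mathcal Y$, for $a\in\{0,1\}$ and $x\in\mathcal X$.

In period $t\le T$, a covariate $X_t\sim p$ is drawn independently of the history $\Omega_{t-1}$. The experimenter draws $A_t$ from a policy $\pi_t(\cdot\mid X_t,\Omega_{t-1})$ and observes $Y_t\sim\nu_{A_tX_t}$. An *experiment* specifies a policy and an estimator $\hat\theta_T$ for each $T$. Both may use an independent random seed, and deterministic assignments are allowed.

**Notations:** Let $f_{ax}$ and $v_{ax}$ be the mean and variance of the outcome in the cell $(a,x)$, and let $\tau_x=f_{1x}-f_{0x}$. The ATE is $\theta(\nu)=\sum_xp_x\tau_x$. An instance is *nondegenerate* if every $v_{ax}>0$. The letter $\lambda$ denotes an instance with covariate law $q$. The number of subjects in a cell is $N_{ax}$.

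### 2.2 Efficient Policy

An *allocation* is a vector $\omega\in[0,1]^K$, and we write $\omega_{1x}=\omega_x$ and $\omega_{0x}=1-\omega_x$. Its efficiency bound at $\lambda$ is

$$V(\lambda,\omega)=\sum_xq_x\left\{\frac{v_{1x}}{\omega_{1x}}+\frac{v_{0x}}{\omega_{0x}}+(\tau_x-\theta(\lambda))^2\right\}.$$

For nondegenerate $\lambda$, the minimum $V^*(\lambda)$ is attained at $\omega^*_x=\sqrt{v_{1x}}/(\sqrt{v_{1x}}+\sqrt{v_{0x}})$ (Hahn et al., 2011). This is the policy targeted by Kato et al. (2020). We put $V^{\rm RCT}(\lambda)=V(\lambda,1/2)$, which is at most $2V^*(\lambda)$.

We measure efficiency by

$$\mathrm{MSE}_T(\lambda,c)=\sup_\nu\ T\,\mathbb E_\nu\big[(\hat\theta_T-\theta(\nu))^2\big].$$

The supremum is over instances whose covariate and outcome laws have densities in $[1-c/\sqrt T,1+c/\sqrt T]$ with respect to those of $\lambda$. We also use the error exponent

$$e_\lambda(\varepsilon)=\liminf_{T\to\infty}-\frac1T\log\mathbb P_\lambda\big(|\hat\theta_T-\theta(\lambda)|\ge\varepsilon\big).$$

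### 2.3 Safe Experiments

Our benchmark RCT randomizes within consecutive pairs of subjects in each stratum. It reports $T^{-1}\sum_tW_t$, where $W_t=(2A_t-1)(2Y_t-1)$. Let $M_{ax}(u)=\mathbb E_\nu[e^{uW_t}\mid A_t=a,X_t=x]$, and define

$$\Lambda_\nu(u)=\log\sum_xp_x\sqrt{M_{1x}(u)M_{0x}(u)},\qquad I_\nu(\mu)=\sup_{u\in\mathbb R}\{u\mu-\Lambda_\nu(u)\}.$$

The function $\Lambda_\nu$ is smooth and convex, with $\Lambda_\nu(0)=0$, $\Lambda_\nu'(0)=\theta(\nu)$, and $\Lambda''_\nu(0)=V^{\rm RCT}(\nu)$. Under the RCT, $\log\mathbb E_\nu e^{u\sum_tW_t}$ is within $K|u|$ of $T\Lambda_\nu(u)$ (Appendix A). Thus $I_\nu$ is the large-deviation rate function of the RCT.

**Definition 1 (Safety).** For $\rho\in(0,1]$, an experiment is *$\rho$-safe* if, for every instance $\nu$ and every $\mu>\theta(\nu)$,

$$\limsup_{T\to\infty}\frac1T\log\mathbb P_\nu(\hat\theta_T\ge\mu)\le-\rho I_\nu(\mu),$$

and the same holds for the event $\hat\theta_T\le\mu$ when $\mu<\theta(\nu)$.

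On the exponential scale, a $\rho$-safe experiment is at least as reliable as an RCT with $\rho T$ subjects.

### 2.4 Related Work

**Adaptive Experimental Design:** Efficient designs were developed by van der Laan (2008), Hahn et al. (2011), and Kato et al. (2020). Armstrong (2022) proved that $V^*$ is a lower bound over adaptive designs. Li & Simchi-Levi (2026) studied efficiency through the average propensity score and obtained second-order rates. These bounds place no constraint on the tails.

**Best Arm Identification:** Azriel et al. (2012) showed that, for binary responses, the locally optimal allocation differs from the large-deviation optimal one. Degenne (2023) showed that no design for two Bernoulli arms matches the best fixed allocation everywhere. Kato et al. (2022) studied small-gap exponents with covariates.

The closest work is Wang et al. (2024). For two Bernoulli arms without covariates, they proved that no design improves the misidentification exponent of uniform sampling at one instance without losing at another. Imbens et al. (2025) showed that such an improvement exists for three or more Gaussian arms. These two papers decide whether dominance is possible when selecting an arm. We find the optimal precision of estimation at each instance and each level of protection, which to our knowledge is new.

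**Other Related Work:** Our lower bound combines the change of measure of Bahadur (1960), in the bandit form of Kaufmann et al. (2016), with the van Trees inequality (Gill & Levit, 1995). Reverting to a baseline policy is familiar from conservative bandits (Wu et al., 2016). Komiyama et al. (2022) used batches and delayed data to control error exponents.

## 3 Efficiency Bound for Safe Experiments

### 3.1 Safe Allocations

Define

$$D_\omega(\lambda\|\nu)=\mathrm{KL}(q\|p)+\sum_{a,x}q_x\omega_{ax}\mathrm{KL}(\lambda_{ax}\|\nu_{ax}).$$

This is the exponential cost, under $\nu$, of data that resemble $\lambda$ and are collected with allocation $\omega$. Whenever we write $D_\omega(\lambda\|\nu)$, we restrict $\nu$ so that all these divergences are finite. Let

$$\mathcal S_\rho(\lambda)=\big\{\omega: D_\omega(\lambda\|\nu)\ge\rho I_\nu(\theta(\lambda))\text{ for all }\nu\big\},\qquad V_\rho(\lambda)=\inf_{\omega\in\mathcal S_\rho(\lambda)}V(\lambda,\omega).$$

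The set $\mathcal S_\rho(\lambda)$ is compact and convex, and it contains $1/2$ (Appendix A). For nondegenerate $\lambda$, strict convexity gives a unique minimizer $\omega^\dagger(\lambda)\in(0,1)^K$, and $V^*\le V_\rho\le V^{\rm RCT}$.

### 3.2 Lower Bound

**Theorem 1 (Lower Bound).** *For every $\rho$-safe experiment and every nondegenerate $\lambda$, the following hold.*

*(i) Every limit point of $(\mathbb E_\lambda[N_{1x}]/(Tq_x))_x$ belongs to $\mathcal S_\rho(\lambda)$.*

*(ii) $\lim_{c\to\infty}\liminf_{T\to\infty}\mathrm{MSE}_T(\lambda,c)\ge V_\rho(\lambda)$.*

*(iii) $\limsup_{\varepsilon\downarrow0}e_\lambda(\varepsilon)/\varepsilon^2\le1/(2V_\rho(\lambda))$.*

The proof is in Appendix B.

## 4 Main Algorithm

The constraints defining $\mathcal S_\rho(\lambda)$ concern only data that resemble one instance throughout the experiment. A safe experiment must also withstand data that mislead it at first and then change. We show that this costs no further variance, by adding an alarm to a two-stage design.

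Put $n_0=\lceil\sqrt T\rceil$, $m=\lceil\log T\rceil$, and $\eta=T^{-1/5}$. Partition $[0,1]$ into $m$ intervals of equal length. Those that meet $\mathcal Y$ are called *bins* and are indexed by $i$.

**Algorithm 1**

1. **Pilot.** Run the RCT on $n_0$ subjects. Let $\mathcal C$ be the set of instances whose covariate probabilities and bin probabilities are all within $\eta$ of the empirical frequencies. Empty cells impose no restriction on bins.
2. **Choice.** Choose $\lambda'\in\mathcal C$ and $\omega\in\mathcal S_\rho(\lambda')\cap(0,1)^K$ that minimize $V(\lambda',\omega)$ to within $1/T$. Primes denote quantities of $\lambda'$.
3. **Monitoring.** Assign treatment $1$ independently with probability $\omega_{X_t}$. After $s$ such subjects, raise an alarm if the count of some triple $(x,a,i)$ among them differs from $sq'_x\omega_{ax}\lambda'_{ax}(i)$ by more than $6\eta T$.
4. **Fallback.** If the alarm is raised at time $\sigma$, run a fresh RCT on the remaining subjects. Report $\{\sigma\theta(\lambda')+\sum_{t>\sigma}W_t\}/T$.
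5. **Estimation.** Otherwise put $\sigma=T$, and report the following average, clipped to the interval $\theta(\lambda')\pm m^{-1/2}$:

$$\frac1{T-n_0}\sum_{t>n_0}\left\{\frac{(2A_t-1)(Y_t-f'_{A_tX_t})}{\omega_{A_tX_t}}+\tau'_{X_t}\right\}.$$

The choice in Step 2 depends on a finite table of counts, so it is measurable.

**Theorem 2 (Attainment).** *For every $\rho\in(0,1]$, Algorithm 1 is $\rho$-safe. For every nondegenerate $\lambda$ and every $c>0$, it satisfies*

$$\limsup_{T\to\infty}\mathrm{MSE}_T(\lambda,c)\le V_\rho(\lambda).$$

The proof is in Appendix C. Together, Theorems 1 and 2 show that $\rho\mapsto V_\rho(\lambda)$ is the exact frontier.

## 5 Shape of the Frontier

### 5.1 The Worst-Case Price of Safety

**Theorem 3 (Price of Safety).** *For every $K\ge1$ and $\rho\in(0,1]$,*

$$\sup_{\lambda\ \rm nondegenerate}\frac{V_\rho(\lambda)}{V^*(\lambda)}=\frac2{2-\rho}.$$

The proof is in Appendix D. By Theorem 1, an experiment that attains $V^*$ at every nondegenerate instance, in the sense of Theorem 2, is not $\rho$-safe for any $\rho>0$. The same holds, whatever the estimator, if its allocation always converges to $\omega^*$.

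**Remark 1.** Kato et al. (2020) stabilize their policy by mixing it with $1/2$, using a weight that vanishes. Our upper bound uses the same mixture with the constant weight $\rho$. This allocation is therefore optimal in the worst case.

### 5.2 Gains with No Loss in Any Exponent

Let $y_{ax}=(2a-1)(2f_{ax}-1)$ be the cell mean of $W_t$. For $z\in[-1,1]$, define vectors in $\mathbb R^K$ by

$$d(y)_x=y_{1x}-y_{0x},\qquad\psi_z(y)_x=\int_{y_{0x}}^{y_{1x}}\frac{s}{1+zs}\,ds.$$

**Theorem 4 (The Case $\rho=1$).** *Let $\lambda$ be nondegenerate. Every $\omega\in\mathcal S_1(\lambda)$ satisfies*

$$\sum_xq_x(\omega_x-1/2)(f_{1x}+f_{0x}-1)=0.\tag{1}$$

*If $\mathcal Y=\{0,1\}$, the following also hold.*

*(i) For each $q$, we have $V_1(\lambda)>V^*(\lambda)$ for almost every $f\in(0,1)^{2K}$.*

*(ii) We have $V_1(\lambda)<V^{\rm RCT}(\lambda)$ if and only if some $b\in\mathbb R^K$ satisfies*

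$$b\cdot d(y)=0\quad\text{and}\quad\max_{|z|\le1}b\cdot\psi_z(y)<0.\tag{2}$$

*This is impossible for $K=1$. In general, it holds on a set of $f$ of Lebesgue measure at least $1-1/(2K-1)!!$.*

*(iii) For $K=2$, we have $\sup_\lambda V^{\rm RCT}(\lambda)/V_1(\lambda)\ge6/5$.*

The proof is in Appendix E. For binary outcomes, full efficiency thus almost always costs something in the tails. A partial gain is free on at least $2/3$ of the instances when $K=2$, and on at least $14/15$ when $K=3$.

## 6 A Batched Design with a Finite-Sample Guarantee

Algorithm 1 uses the subexponential slack in Definition 1, and Theorem 2 does not show that it improves any exponent. For $\mathcal Y=\{0,1\}$ and $\rho=1$, we now approach the bound in Theorem 1(iii).

Let $T\ge J\ge3$, $n=T/J$, $t_j=\lfloor jn\rfloor$, and $H=\lceil T/\log T\rceil$. Put $b^\dagger_x(\lambda)=q_x(\omega^\dagger_x(\lambda)-1/2)$. The design steers the current *imbalance* $B_x=(N_{1x}-N_{0x})/2$ toward a *waypoint* $R\in\mathbb R^K$. Initially $R=0$, and we put $G_0=0$.

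**Algorithm 2**

1. **Assignment.** Give treatment $1$ to a subject with covariate $x$ if and only if $B_x<R_x$.
2. **Goal.** At time $t_j$, for $1\le j<J$, form the empirical instance $\hat\lambda_j$ from all data so far. Set $G_j=(j-1)n\,b^\dagger(\hat\lambda_j)$ if every cell contains both outcomes and
$$N_{ax}\ge(j-1)n\,\hat q_x\,\omega^\dagger_{ax}(\hat\lambda_j)\quad\text{for all }a,x.\tag{3}$$
Otherwise set $G_j=0$.
3. **Movement.** Divide the segment from the current $R$ to $G_j$ into $H$ equal steps. Before each subject of batch $j+1$, move $R$ by one step if steps remain and $\|B-R\|_\infty\le1/2$.
4. **Estimation.** Report $\hat\theta_T=T^{-1}\sum_tW_t$.

Condition (3) permits an imbalance only when the data already collected justify it. The estimator uses no propensity weights and no regression.

**Theorem 5 (Concentration and Near-Optimal Exponent).** *Let $\mathcal Y=\{0,1\}$. For every instance $\nu$ and every $u\in\mathbb R$, Algorithm 2 satisfies*

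$$\mathbb E_\nu e^{uT\hat\theta_T}\le J(T+1)^{4K}(eT^2)^{K|u|}\,e^{T\Lambda_\nu(u)}.\tag{4}$$

*Hence it is $1$-safe. For fixed $J$ and every nondegenerate $\lambda$,*

$$\liminf_{\varepsilon\downarrow0}\frac{e_\lambda(\varepsilon)}{\varepsilon^2}\ge\frac1{2V^{(J)}},\qquad V^{(J)}=\Big(1-\frac2J\Big)V_1(\lambda)+\frac2JV^{\rm RCT}(\lambda)\le\Big(1+\frac2J\Big)V_1(\lambda).$$

The proof is in Appendix F.

## 7 Conclusion

For bounded outcomes and discrete covariates, we determined the smallest local asymptotic MSE compatible with any given fraction of the RCT's tail exponents. Continuous covariates remain open, as does attaining the exponent bound beyond binary outcomes and $\rho=1$. We have not studied the cost of computing the safe allocations.

## References

Armstrong, T. B. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726, 2022.

Azriel, D., Mandel, M., and Rinott, Y. Optimal allocation to maximize the power of two-sample tests for binary response. *Biometrika*, 2012.

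Bahadur, R. R. On the asymptotic efficiency of tests and estimates. *Sankhyā*, 1960.

Degenne, R. On the existence of a complexity in fixed budget bandit identification. In *COLT*, 2023.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

Hahn, J., Hirano, K., and Karlan, D. Adaptive experimental design using the propensity score. *Journal of Business and Economic Statistics*, 2011.

Imbens, G., Qin, C., and Wager, S. Admissibility of completely randomized trials: A large-deviation approach. arXiv:2506.05329, 2025.

Kato, M., Ishihara, T., Honda, J., and Narita, Y. Efficient adaptive experimental design for average treatment effect estimation. arXiv:2002.05308, version of October 2020.

Kato, M., Imaizumi, M., Ishihara, T., and Kitagawa, T. Best arm identification with contextual information under a small gap. arXiv:2209.07330, 2022.

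Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

Komiyama, J., Tsuchiya, T., and Honda, J. Minimax optimal algorithms for fixed-budget best arm identification. In *NeurIPS*, 2022.

Li, J. and Simchi-Levi, D. Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190, 2026.

van der Laan, M. J. The construction and analysis of adaptive group sequential designs. Working paper, 2008.

Wang, P.-A., Ariu, K., and Proutiere, A. On universally optimal algorithms for A/B testing. In *ICML*, 2024.

Wu, Y., Shariff, R., Lattimore, T., and Szepesvári, C. Conservative bandits. In *ICML*, 2016.

## A Preliminaries

### A.1 Mathematical Tools

For any event $E$, data processing gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log(1/\mathbb Q(E))-\log2.\tag{5}$$

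Policy factors cancel in likelihood ratios, so in any experiment

$$\mathrm{KL}(\mathbb P_\lambda\|\mathbb P_\nu)=T\,\mathrm{KL}(q\|p)+\sum_{a,x}\mathbb E_\lambda[N_{ax}]\,\mathrm{KL}(\lambda_{ax}\|\nu_{ax}).\tag{6}$$

**Proposition 1 (van Trees Inequality; Gill & Levit, 1995).** Let $\mathbb P_h$, $|h|\le r$, have densities that are bounded away from zero, with bounded continuous derivatives in $h$. Let $\mathcal I(h)$ be the Fisher information, let $\phi$ be continuously differentiable, and put $w(h)=r^{-1}\cos^2(\pi h/2r)$. Every estimator $\hat\phi$ satisfies

$$\int\mathbb E_h(\hat\phi-\phi(h))^2w(h)\,dh\ge\frac{(\int\phi'w)^2}{\int\mathcal Iw+\pi^2/r^2}.$$

### A.2 Exponential Tilting

Define the instance $\nu^u$ by multiplying each outcome law by $e^{uW}/M_{ax}(u)$ and putting $p^u_x=p_x\sqrt{M_{1x}(u)M_{0x}(u)}\,e^{-\Lambda_\nu(u)}$. Let $\delta(\nu,u)_x=\log(M_{0x}(u)/M_{1x}(u))$, so that $|\delta(\nu,u)_x|\le2|u|$. Direct substitution gives

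$$(\nu^u)^{-u}=\nu,\qquad\Lambda_{\nu^u}(-u)=-\Lambda_\nu(u),\qquad\delta(\nu^u,-u)=-\delta(\nu,u).$$

The log-likelihood ratio of $\nu^u$ to $\nu$ for one subject is

$$uW_t-\Lambda_\nu(u)+(A_t-1/2)\,\delta(\nu,u)_{X_t}.\tag{7}$$

Let $B$ be the final imbalance. Summing (7) shows that, for every policy and event $E$,

$$\mathbb E_\nu\big[e^{u\sum_tW_t}\mathbb 1_E\big]=e^{T\Lambda_\nu(u)}\,\mathbb E_{\nu^u}\big[e^{B\cdot\delta(\nu^u,-u)}\mathbb 1_E\big].\tag{8}$$

The RCT has $\|B\|_\infty\le1/2$, which proves the claim in Section 2.3.

The variational formula for KL gives $\mathrm{KL}(\lambda_{ax}\|\nu_{ax})\ge uy_{ax}-\log M_{ax}(u)$, where $y$ belongs to $\lambda$ and $M$ to $\nu$. It also gives $\mathrm{KL}(q\|p)\ge\frac12\sum_{a,x}q_x\log M_{ax}(u)-\Lambda_\nu(u)$. Combining these and maximizing over $u$ yields

$$D_{1/2}(\lambda\|\nu)\ge I_\nu(\theta(\lambda)).\tag{9}$$

Thus $1/2\in\mathcal S_\rho(\lambda)$ for every $\lambda$.

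## B Proof of Theorem 1

A safe experiment is consistent, because $I_\nu(\mu)>0$ for $\mu\ne\theta(\nu)$. Write $\theta=\theta(\lambda)$ and $V_\rho=V_\rho(\lambda)$. For small $h$, let $\lambda_h$ have covariate law $q_x(1+h(\tau_x-\theta))$ and outcome densities

$$1+h(2a-1)(Y-f_{ax})/\omega^\dagger_{ax}$$

with respect to $\lambda_{ax}$. Then $\theta(\lambda_h)$ is a polynomial in $h$ of the form $\theta+hV_\rho+O(h^2)$.

### Step 1: Limiting Allocations Are Safe

Call a sequence $(T_k,h_k)$ *consistent* if $T_k\to\infty$, $h_k\to0$, and $\hat\theta_{T_k}\to\theta$ in probability under $\lambda_{h_k}$. Suppose that $\mathbb E_{\lambda_{h_k}}[N_{ax}]/T_k\to q_x\omega_{ax}$ along such a sequence.

Fix $\nu$ with $\theta(\nu)<\theta$. By (6) and dominated convergence, $\mathrm{KL}(\mathbb P_{\lambda_{h_k}}\|\mathbb P_\nu)/T_k\to D_\omega(\lambda\|\nu)$. For $\mu\in(\theta(\nu),\theta)$, the event $\{\hat\theta_{T_k}\ge\mu\}$ has probability tending to one under $\lambda_{h_k}$. By (5) and safety, $D_\omega(\lambda\|\nu)\ge\rho I_\nu(\mu)$. Since $I_\nu$ is lower semicontinuous, we may let $\mu\uparrow\theta$.

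The case $\theta(\nu)>\theta$ is symmetric, and $I_\nu(\theta)=0$ when $\theta(\nu)=\theta$. Hence $\omega\in\mathcal S_\rho(\lambda)$. Taking $h_k=0$ proves (i).

### Step 2: Information Bound

Scores are martingale differences, so the Fisher information of the history satisfies

$$\frac{\mathcal I_T(h)}T=\sum_xq_x(\tau_x-\theta)^2+\sum_{a,x}\frac{\mathbb E_{\lambda_h}[N_{ax}]}T\frac{v_{ax}}{(\omega^\dagger_{ax})^2}+O(|h|),$$

uniformly in $T$. First-order optimality of $\omega^\dagger$ gives

$$\sum_{a,x}q_x(\omega_{ax}-\omega^\dagger_{ax})\,v_{ax}/(\omega^\dagger_{ax})^2\le0\quad\text{for all }\omega\in\mathcal S_\rho(\lambda).$$

By Step 1 and compactness, every consistent sequence therefore satisfies

$$\limsup_k\mathcal I_{T_k}(h_k)/T_k\le V_\rho.\tag{10}$$

### Step 3: Proof of (ii)

For $|h|\le c'/\sqrt T$, we have $\mathbb E_\lambda[(d\mathbb P_{\lambda_h}/d\mathbb P_\lambda)^2]\le(1+Ch^2)^{2T}=O(1)$. By the Cauchy–Schwarz inequality, every sequence in this range is consistent. Thus (10) holds uniformly over the range.

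Proposition 1 with $r=c'/\sqrt T$ bounds the limit inferior of $T$ times the maximal risk below by $V_\rho^2/(V_\rho+\pi^2/c'^2)$. These instances are included in $\mathrm{MSE}_T(\lambda,c)$ when $c$ is a large enough multiple of $c'$. Letting $c'\to\infty$ proves (ii).

### Step 4: Proof of (iii)

Take any $\varepsilon_k\downarrow0$, and choose $h_k\sim\varepsilon_k/V_\rho$ with $\theta(\lambda_{h_k})=\theta+\varepsilon_k+\varepsilon_k^2$. Let $E_k=\{|\hat\theta_{T_k}-\theta|\ge\varepsilon_k\}$. Choose $T_k\ge\varepsilon_k^{-3}$ so large that

$$\mathbb P_{\lambda_{h_k}}\big(|\hat\theta_{T_k}-\theta(\lambda_{h_k})|\le\varepsilon_k^2\big)\ge1-\varepsilon_k,\qquad-\frac{\log\mathbb P_\lambda(E_k)}{T_k}\ge\min\{e_\lambda(\varepsilon_k),1\}-\varepsilon_k^3.$$

This sequence is consistent. By (6) and Taylor expansion,

$$\mathrm{KL}(\mathbb P_{\lambda_h}\|\mathbb P_\lambda)=h^2\mathcal I_T(h)/2+O(T|h|^3).$$

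Applying (5) to $E_k$ and using (10) gives $e_\lambda(\varepsilon_k)\le(1+o(1))\varepsilon_k^2/(2V_\rho)$. □

## C Proof of Theorem 2

### Step 1: Safety

Fix $\nu$ and $u$, and condition on the pilot. Error terms in this step are uniform over pilot outcomes and over $s\le T$.

Choose one point of $\mathcal Y$ in each bin, and let $U$ be the uniform law on these points. Put

$$\tilde\nu_{ax}=(1-\tfrac1m)\nu_{ax}+\tfrac1mU,\qquad\tilde\lambda_{ax}=(1-\tfrac1m)\lambda'_{ax}+\tfrac1mU,\qquad\tilde q_x=(1-\tfrac1m)q'_x+\tfrac1{mK},$$

$$g(x,a,i)=\log\frac{\tilde q_x\,\tilde\lambda_{ax}(i)}{p_x\,\tilde\nu_{ax}(i)}.$$

Then $|g|=O(\log m)$. For one subject assigned according to $\omega$, we have $\mathbb E_\nu e^g\le(1-1/m)^{-1}$.

Let $\nu^\circ$ have covariate law $p$ and the bin probabilities of $\tilde\nu$. Within each bin, give it the conditional laws of $\lambda'$, chosen arbitrarily where $\lambda'$ has no mass. Then $\Lambda_{\nu^\circ}(u)=\Lambda_\nu(u)+O(1/m)$. Since $\omega\in\mathcal S_\rho(\lambda')$,

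$$\sum_{x,a,i}q'_x\omega_{ax}\lambda'_{ax}(i)\,g(x,a,i)\ge D_\omega(\lambda'\|\nu^\circ)+2\log(1-\tfrac1m)\ge\Gamma-o(1),$$

where $\Gamma=\rho\{u\theta(\lambda')-\Lambda_\nu(u)\}$.

On $\{\sigma=n_0+s\}$, every count is within $6\eta T+1$ of its nominal value. Because $m\eta\log m\to0$, the sum of $g$ over these $s$ subjects is at least $s\Gamma-o(T)$. Markov's inequality for the exponential of this sum gives

$$\mathbb P_\nu(\sigma=n_0+s\mid\text{pilot})\le e^{-s\Gamma+o(T)}.$$

With or without an alarm, $T\hat\theta_T=s\theta(\lambda')+\sum_{t>\sigma}W_t+o(T)$ on this event. By (8) and the convexity inequality $\Lambda_\nu(\rho u)\le\rho\Lambda_\nu(u)$,

$$\mathbb E_\nu\big[e^{\rho u\sum_{t>\sigma}W_t}\mid\Omega_\sigma\big]\le e^{\rho(T-\sigma)\Lambda_\nu(u)+K|u|}.$$

Multiplying these bounds and summing over $s$ gives $\mathbb E_\nu e^{\rho uT\hat\theta_T}\le e^{\rho T\Lambda_\nu(u)+o(T)}$. Chernoff's bound, optimized over $u$ of the appropriate sign after $T\to\infty$, proves $\rho$-safety.

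### Step 2: Efficiency

Fix $\lambda$ and $c$. All statements below are uniform over $\nu$ in the definition of $\mathrm{MSE}_T(\lambda,c)$.

Pilot assignments do not depend on outcomes, and $n_0\eta^2\ge T^{1/10}$. Hoeffding's inequality therefore gives $\lambda\in\mathcal C$ with probability $1-o(1/T)$. Condition on such a pilot. Then

$$V(\lambda',\omega)\le V_\rho(\lambda)+1/T.$$

The covariate and bin probabilities of $\lambda'$ and $\nu$ differ by at most $2\eta+c/\sqrt T$. Their cell means and variances thus differ by $O(1/m)$. Since $\lambda$ is nondegenerate, the last display keeps every $\omega_{ax}$ bounded away from zero.

Consider the run that ignores the alarm. Its summands in Step 5 of the algorithm are i.i.d., with mean $\theta(\nu)$ and variance $V(\lambda',\omega)+o(1)$. For large $T$, the clipping interval contains $\theta(\nu)$, so clipping cannot increase the error.

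The probability of each triple differs from its nominal value by at most $5\eta$. Hoeffding's inequality and a union bound show that the alarm has probability $o(1/T)$. Since $|\hat\theta_T|\le2$, the exceptional events contribute $o(1)$ to $T$ times the MSE. □

## D Proof of Theorem 3

Let $\omega=\rho/2+(1-\rho)\omega^*$. Then $D_\omega\ge\rho D_{1/2}$, so $\omega\in\mathcal S_\rho(\lambda)$ by (9). Also $\omega_{ax}\ge(1-\rho/2)\omega^*_{ax}$. Hence $V_\rho\le V^*/(1-\rho/2)$.

For the converse, let $\lambda_{1x}=\mathrm{Bernoulli}(\varepsilon)$ and $\lambda_{0x}=\mathrm{Bernoulli}(\varepsilon^2)$ for all $x$. Obtain $\nu$ by replacing every control law by $\mathrm{Bernoulli}(1/2)$. Then

$$\Lambda_\nu(u)=\tfrac12\log(1-\varepsilon+\varepsilon e^{2u})+\tfrac12\log\tfrac{1+e^{-2u}}2.$$

Letting $\varepsilon\to0$ and then $u\to\infty$ gives $\liminf_{\varepsilon\to0} I_\nu(\theta(\lambda))\ge\frac12\log2$. On the other hand, $D_\omega(\lambda\|\nu)=(\log2+o(1))\sum_xq_x\omega_{0x}$.

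Every $\omega\in\mathcal S_\rho(\lambda)$ therefore has $\sum_xq_x\omega_{1x}\le1-\rho/2+o(1)$. Jensen's inequality gives $V_\rho\ge\varepsilon(1+o(1))/(1-\rho/2)$, whereas $V^*=\varepsilon(1+o(1))$. □

## E Proof of Theorem 4

### Step 1: A Second Description of $\mathcal S_1$

Associate with $\omega$ the vector $b_x=q_x(\omega_x-1/2)$. Averaging (7) under $\lambda$ and $\omega$ gives

$$D_\omega(\lambda\|\nu^u)=D_\omega(\lambda\|\nu)+\Lambda_\nu(u)-u\theta(\lambda)-u\,b\cdot d(y)-b\cdot\delta(\nu,u).$$

Membership in $\mathcal S_1(\lambda)$ means that $D_\omega(\lambda\|\nu')\ge u'\theta(\lambda)-\Lambda_{\nu'}(u')$ for all $(\nu',u')$. The substitution $(\nu',u')=(\nu^u,-u)$ is a bijection, and it turns this condition into

$$u\,b\cdot d(y)+b\cdot\delta(\nu,u)\le D_\omega(\lambda\|\nu)\quad\text{for all }\nu,u.$$

Obtain $\nu$ by mixing each $\lambda_{ax}$ with $\mathrm{Bernoulli}(1/2)$. Then $\delta(\nu,u)$ is bounded in $u$, so $b\cdot d(y)=0$. This is (1). It follows that every $\omega\in\mathcal S_1(\lambda)$ satisfies

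$$b\cdot\delta(\nu,u)\le D_\omega(\lambda\|\nu)\quad\text{for all }\nu,u.\tag{11}$$

Conversely, (11) forces $b\cdot d(y)=0$, because $\delta(\lambda,u)=-u\,d(y)+O(u^2)$. Hence (11) characterizes $\mathcal S_1(\lambda)$.

### Step 2: Binary Outcomes

From now on, $\mathcal Y=\{0,1\}$. Let $k(s,s')$ be the KL divergence between $\pm1$ variables with means $s$ and $s'$. If $\nu$ has cell means $y'$ and $z=\tanh u$, then $\delta(\nu,u)$ equals

$$\delta_z(y')_x=\log\frac{1+zy'_{0x}}{1+zy'_{1x}}=-z\,d(y')_x+z^2\psi_z(y')_x.\tag{12}$$

By (11) and continuity in $z$, an allocation belongs to $\mathcal S_1(\lambda)$ if and only if

$$F(\lambda,b;y',z):=\sum_{a,x}q_x\omega_{ax}\,k(y_{ax},y'_{ax})-b\cdot\delta_z(y')\ge0\tag{13}$$

for all $y'\in(-1,1)^{2K}$ and $|z|\le1$. We then call $b$ *safe*.

Put $\ell(y')=1-\sum_{a,x}\log(1-y_{ax}'^2)$. The explicit formulas give the following bounds.

- Both $\|\delta_z(y')\|$ and $k(y_{ax},y'_{ax})$ are at most $C\ell(y')$.
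- For $\hat y$ near $y$, we have $|k(\hat y_{ax},y'_{ax})-k(y_{ax},y'_{ax})|\le C\|\hat y-y\|\ell(y')$.
- For each $r>0$, there is $c_r>0$ with $\sum_{a,x}k(y_{ax},y'_{ax})\ge c_r\ell(y')$ whenever $\|y'-y\|\ge r$.

We also use Pinsker's inequality, $k(s,s')\ge(s-s')^2/2$.

**Lemma 1.** *Every nonzero safe $b$ satisfies (2). If $b$ satisfies (2), then $\varepsilon b$ is safe for all small $\varepsilon>0$.*

*Proof.* Let $b$ be safe with $b_x\ne0$. We already know that $b\cdot d(y)=0$. Obtain $y'$ from $y$ by adding $\gamma z\operatorname{sign}(b_x)$ to $y_{0x}$, where $\gamma>0$ is small. This raises $b\cdot\delta_z$ by at least $c\gamma z^2$, while the first term of (13) is at most $C\gamma^2z^2$. Hence $z^2b\cdot\psi_z(y)\le-(c\gamma-C\gamma^2)z^2$ for all $|z|\le1$. With continuity at $z=0$, this proves (2).

Conversely, (2) and (12) imply that, for $y'$ near $y$,

$$b\cdot\delta_z(y')\le C|z|\,\|y'-y\|-cz^2.\tag{14}$$

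The right side is at most $C'\|y'-y\|^2$. With the bounds above, $b\cdot\delta_z(y')\le C''\sum_{a,x}k(y_{ax},y'_{ax})$ for all $y'$ and $z$. Thus a small multiple of $b$ satisfies (13). □

### Step 3: Proof of (i) and (ii)

At $\omega^*$, the left side of (1) equals

$$-\sum_x\frac{q_x\tau_x(1-f_{1x}-f_{0x})^2}{2(\sqrt{v_{1x}}+\sqrt{v_{0x}})^2}.$$

This is a nonzero real-analytic function of $f$, so it vanishes only on a null set. Since $\omega^*$ is the unique minimizer of $V(\lambda,\cdot)$, part (i) follows.

The derivative of $V(\lambda,\cdot)$ at $1/2$ in the direction $\omega-1/2$ is $-4\sum_xb_x(v_{1x}-v_{0x})=2\,b\cdot\psi_0(y)$. Lemma 1 now gives the equivalence in (ii). If $K=1$, then $b\cdot d(y)=0$ forces $b\cdot\psi_z(y)=0$, so (2) fails.

Consider the $K$ intervals with endpoints $y_{0x}$ and $y_{1x}$. Almost surely, all endpoints are distinct. Suppose that two intervals are not nested, and label them so that both endpoints for $x$ are below the corresponding endpoints for $x'$. Take $b_x=1/d(y)_x$, $b_{x'}=-1/d(y)_{x'}$, and all other entries zero. Then $b\cdot d(y)=0$. Moreover, $b\cdot\psi_z(y)$ is the difference of the averages of the strictly increasing function $s/(1+zs)$ over the two intervals. Thus (2) holds.

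Under Lebesgue measure, the $(2K-1)!!$ pairings of the ordered endpoints are equally likely. Exactly one of them makes all intervals nested. This completes (ii).

### Step 4: Proof of (iii)

Take $q=(1/2,1/2)$, $f_{11}=f_{02}=1/2$, $f_{01}=f_{12}=\beta$, and $\omega=(2/3,1/3)$. As $\beta\downarrow0$, we have $V^{\rm RCT}\to3/4$ and $V(\lambda,\omega)\to5/8$. It remains to verify (13) for small $\beta$.

Put $\bar y=1-2\beta$ and

$$P(z)=\sup_{|s|<1}\{-\log(1+zs)-4k(0,s)\},\qquad Q(y,z)=\sup_{|s|\le1}\{\log(1+zs)-2k(y,s)\}.$$

It suffices to show that $2P(z)+Q(\bar y,z)+Q(-\bar y,z)\le0$. By symmetry, we may take $z\in[0,1]$.

Only $s=-t\le0$ matters in $P$. We have $-\log(1-zt)\le z\operatorname{artanh}t-\frac12\log(1-t^2)$. Substituting $t=\tanh h$ gives

$$2P(z)\le2\sup_h\{zh-3\log\cosh h\}=6k(z/3,0)\le6k(1/3,0)z^2\le0.34z^2.$$

Here we used that $k(s,0)/s^2$ increases on $(0,1)$.

Concavity of the logarithm and Pinsker's inequality give $Q(y,z)\le\log(1+zy)+z^2/(4(1-z)^2)$. Hence $Q(\bar y,z)+Q(-\bar y,z)\le-0.34z^2$ when $z\le1/20$ and $\bar y^2\ge0.9$.

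At $\bar y=1$, direct maximization gives

$$Q(1,z)+Q(-1,z)=\begin{cases}\log(1-z^2),&z\le1/2,\\ \log\{(1+z)^4/(27z^2)\},&z\ge1/2.\end{cases}$$

This function decreases, and it equals $\log(3/4)$ at $1/2$ and $\log(625/972)$ at $2/3$. It is therefore strictly below $-0.34z^2$ on $[1/20,1]$. Since $Q$ is upper semicontinuous, the inequality persists on this compact interval for $\bar y$ near $1$. □

## F Proof of Theorem 5

We keep the notation of Appendix E and first prove two lemmas.

**Lemma 2 (Continuity).** *For $\rho=1$, the map $\omega^\dagger$ is continuous on nondegenerate binary instances.*

*Proof.* Let $b\ne0$ be safe at $\lambda$, and put $b^\circ=(1-\varepsilon)b$ with $\varepsilon\in(0,1)$. Since $F$ is affine in $b$,

$$F(\lambda,b^\circ;y',z)\ge\frac\varepsilon2\sum_{a,x}q_xk(y_{ax},y'_{ax}).\tag{15}$$

For small $\xi$, (15) bounds $F(\lambda,b^\circ;y+\xi,z)$ below by $c\|\xi\|^2$, and (14) bounds it below by $cz^2-C|z|\|\xi\|$. Together they give $r,c'>0$ with

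$$F(\lambda,b^\circ;y+\xi,z)\ge c'(\|\xi\|^2+z^2)\quad\text{for }\|\xi\|\le r,\ |z|\le1.\tag{16}$$

By (2), $d(y)\ne0$. For $\hat\lambda\to\lambda$, let $\hat b$ be the projection of $b^\circ$ onto $d(\hat y)^\perp$. Then $\hat b\to b^\circ$, and the associated $\hat\omega$ is eventually an allocation. By (12),

$$F(\hat\lambda,\hat b;\hat y+\xi,z)=\sum_{a,x}\hat q_x\hat\omega_{ax}\bar k(\hat y_{ax},\xi_{ax})\xi_{ax}^2+z\,\hat b\cdot d(\xi)-z^2\,\hat b\cdot\psi_z(\hat y+\xi),$$

where $\bar k(s,t)=k(s,s+t)/t^2$ extends continuously to $t=0$. For $\|\xi\|\le r$, this differs from the left side of (16) by $o(1)(\|\xi\|^2+z^2)$, uniformly. It is therefore eventually nonnegative.

For $\|y'-\hat y\|>r$, the bounds before Lemma 1 and (15) give

$$F(\hat\lambda,\hat b;y',z)\ge F(\lambda,b^\circ;y',z)-o(1)\ell(y')\ge(c-o(1))\ell(y').$$

Thus $\hat b$ is eventually safe at $\hat\lambda$. The vector $0$ is always safe. Letting $\varepsilon\downarrow0$, we obtain $\limsup V_1(\hat\lambda)\le V_1(\lambda)$.

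Every limit point of $\omega^\dagger(\hat\lambda)$ satisfies (13) at $\lambda$. By lower semicontinuity, its variance is at most $V_1(\lambda)$. By uniqueness, it equals $\omega^\dagger(\lambda)$. □

**Lemma 3 (Tracking).** *Fix a nondegenerate $\lambda$ and $\eta>0$. Let $E$ be the event that $\hat\lambda_{J-1}$ is within $\eta$ of $\lambda$, the test in Step 2 of Algorithm 2 passes at $j=J-1$, and the final imbalance satisfies $\|B-G_{J-1}\|_\infty\le1/2$. Then $\mathbb P_\lambda(E^c)\le e^{-cT}$ for some $c>0$ and all large $T$.*

*Proof.* While $R$ is fixed, each arrival in stratum $x$ reduces $|B_x-R_x|$ by $1/2$ until this distance is at most $1/2$. It then stays at most $1/2$.

Write $b^\dagger=b^\dagger(\lambda)$, and choose $\alpha\in(0,1/4)$ with $2|b^\dagger_x|\le(1-4\alpha)q_x$ for all $x$. For large $T$, each batch contains $\lceil(1+\alpha)H\rceil$ disjoint windows of length $w=\lfloor(1-2\alpha)n/H\rfloor$. Call a window *full* if each stratum $x$ has at least $(1-3\alpha)nq_x/H$ arrivals in it.

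Windows are independent, and each fails to be full with probability at most $Ke^{-c_1w}$. A batch thus has fewer than $H$ full windows with probability at most

$$2^{\lceil(1+\alpha)H\rceil}(Ke^{-c_1w})^{\alpha H}\le e^{-c_2T},$$

because $H=o(T)$ and $Hw$ has order $T$.

Fix a small $\eta'>0$. The Azuma–Hoeffding inequality shows that, outside another exponentially unlikely event, two bounds hold at every $t_j$. Each covariate count is within $\eta'T$ of its mean, and each sum $\sum_{t\le t_j}\mathbb 1[A_t=a,X_t=x](W_t-y_{ax})$ is at most $\eta'T$ in absolute value.

Outside these exceptional events, we use induction on $j$. Here $o(1)$ denotes a quantity that is small when $\eta'$ is small and $T$ is large. The hypothesis is that, at time $t_j$,

$$R=G_{j-1}=n\{(j-2)_+b^\dagger+o(1)\},\qquad\|B-R\|_\infty\le1/2.$$

It holds for $j=1$. If it holds for some $j<J$, then

$$N_{ax}=n\{jq_x/2+(j-2)_+(2a-1)b^\dagger_x+o(1)\}.$$

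This has order $T$, so $\hat\lambda_j=\lambda+o(1)$. For $j\ge2$, it exceeds $(j-1)nq_x\omega^\dagger_{ax}$ by $n\{q_x\omega^\dagger_{1-a,x}+o(1)\}$. For $j=1$, condition (3) is trivial. By Lemma 2, the test passes and $G_j=n\{(j-1)b^\dagger+o(1)\}$.

It follows that $2|(G_j-G_{j-1})_x|\le(1-3\alpha)nq_x$. Each full window therefore completes at least one step, until all $H$ steps are complete. This gives the hypothesis for $j+1$. □

### Step 1: The Finite-Sample Bound

Let $y'$ be the cell means of $\nu^u$, and let $z=-\tanh u$. With the counts and empirical means at time $t_j$, define

$$L_j=\sum_{a,x}N_{ax}\,k(\hat y_{ax},y'_{ax})\ge0,$$

where empty cells contribute zero. Conditions (3) and (13) give $G_j\cdot\delta_z(y')\le L_j$.

We bound $\mathbb E_{\nu^u}e^{L_j}$ by the method of types. There are at most $(T+1)^{4K}$ tables of counts by cell and outcome. On the event that a given table occurs, $e^{L_j}$ is the likelihood ratio between $\nu^u$ with its cell means replaced by that table's means, and $\nu^u$ itself. Each table thus contributes at most one, and

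$$\mathbb E_{\nu^u}e^{L_j}\le(T+1)^{4K}.\tag{17}$$

The waypoint always lies in the convex hull of $G_0,\dots,G_{J-1}$, which is contained in $[-T/2,T/2]^K$. Each step therefore has sup-norm at most $T/H\le\log T$. Hence $\|B-R\|_\infty\le1/2+\log T$ on every sample path, and

$$B\cdot\delta_z(y')\le\max_{1\le j<J}L_j+K|u|(1+2\log T).$$

Substituting this and (17) into (8) proves (4). Chernoff's bound then gives $1$-safety.

### Step 2: The Exponent for Small Errors

Take $\nu=\lambda$ and put $\kappa=1-2/J$. Below, $o(1)$ tends to zero as $\eta,u\to0$, uniformly on the event $E$ of Lemma 3.

On $E$, we have $G_{J-1}=\kappa T\hat b$, where $\hat b=b^\dagger(\hat\lambda_{J-1})$ satisfies $\hat b\cdot d(\hat y)=0$. Put $\xi=y'-\hat y$. Taylor expansion gives $k(\hat y_{ax},y'_{ax})\ge\xi_{ax}^2/(8v_{ax}+o(1))$. By (3), (12), and Lemma 2,

$$\frac{G_{J-1}\cdot\delta_z(y')-L_{J-1}}{\kappa T}\le\sum_{a,x}\left\{-z(2a-1)\hat b_x\xi_{ax}-\frac{q_x\omega^\dagger_{ax}\xi_{ax}^2}{8v_{ax}+o(1)}\right\}+z^2\,\hat b\cdot\psi_z(y').$$

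Maximize each summand over $\xi_{ax}$, and use $\psi_0(y)_x=-2(v_{1x}-v_{0x})$. The right side is then at most

$$u^2\left[\sum_{a,x}2v_{ax}\left\{\frac{(b^\dagger_x)^2}{q_x\omega^\dagger_{ax}}-(2a-1)b^\dagger_x\right\}+o(1)\right]=\frac{u^2}2\big\{V_1-V^{\rm RCT}+o(1)\big\}.$$

The equality follows from $(2a-1)b^\dagger_x=q_x(\omega^\dagger_{ax}-1/2)$.

On $E$, we also have $B\cdot\delta_z(y')\le G_{J-1}\cdot\delta_z(y')+K|u|$. Moreover, $\Lambda_\lambda(u)=u\theta(\lambda)+u^2(V^{\rm RCT}+o(1))/2$. For small $u>0$, equations (8) and (17) and Lemma 3 yield

$$\mathbb P_\lambda(\hat\theta_T-\theta(\lambda)\ge\varepsilon)\le e^{-cT}+e^{K|u|}(T+1)^{4K}\exp\Big\{-T\Big(u\varepsilon-\frac{u^2}2\big(V^{(J)}+o(1)\big)\Big)\Big\}.$$

Negative $u$ gives the same bound for the lower tail. The constant $c$ depends on $\eta$ but not on $\varepsilon$. Choose $|u|=\varepsilon/V^{(J)}$, and let $T\to\infty$, $\varepsilon\downarrow0$, and $\eta\downarrow0$ in this order. This proves the bound on the exponent. The last inequality of the theorem follows from $V^{\rm RCT}\le2V^*\le2V_1$. □
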